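# On the probability of long runs of an interior-point method on random linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Mizuno–Todd–Ye predictor–corrector algorithm on Todd's Gaussian linear programs with $n$ variables and $m\le n/2$ constraints. Ji and Potra bounded the expected number of iterations needed to reduce the duality gap to $\varepsilon$, and their bound depends on $\varepsilon$ only through the term $\log_2|\ln\varepsilon|$. We study how much of this survives when the accuracy is required with probability $1-\delta$. Let $L=\ln(n/\varepsilon)$ and $\ell=\ln(n/\delta)$. For large $n$ and $\ln^3 n\le\min\{L,\ell\}\le 2^{cm}$, where $c>0$ is an absolute constant, we prove that $\Omega(\min\{\ell/\sqrt{\ln\ell},\sqrt{\ell L},\sqrt n L\})$ iterations are necessary. For $\ell\ge n$ we prove that $O(\min\{\ell,\sqrt{\ell L},\sqrt nL\})+\log_2|\ln\varepsilon|$ are sufficient. It follows that, for large $n$ and $\ln^3n\le k\le2^{cm}$, the expected gap after $k$ iterations is at least $\exp(-O(k\sqrt{\ln k}))$.

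*Keywords:* Linear programming; Interior-point algorithm; Probabilistic complexity; Lower bound; Large deviations

## 1. Introduction

Path-following interior-point methods reduce the duality gap of a linear program from $n$ to $\varepsilon$ in $O(\sqrt n\ln(n/\varepsilon))$ iterations, and they are usually much faster than this. Probabilistic explanations have been given by Ye [20], Anstreicher et al. [3] and Huang [7] for the models of Todd [17], by Huhn and Borgwardt [8] for a rotation-symmetric model, and by Dunagan et al. [6] for perturbed data. Ji and Potra [9] analyzed the predictor–corrector (P–C) algorithm of Mizuno et al. [10] on Todd's non-degenerate model, with no finite termination procedure. If $K_\varepsilon$ is the number of iterations needed to reach gap $\varepsilon$, their theorem states that
$$
\mathbb E[K_\varepsilon]\le O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon| .
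$$
Thus the accuracy costs almost nothing on average.

In the present paper we ask whether this can be strengthened to a guarantee of high confidence, or to a bound on the average error after a prescribed number of iterations. The relevant quantity is the cost in the probabilistic setting of [19],
$$
K(\varepsilon,\delta)=\min\{k:\ \mathbb P(K_\varepsilon>k)\le\delta\}.
$$
Put $L=\ln(n/\varepsilon)$ and $\ell=\ln(n/\delta)$. By duality we may take $m\le n/2$. Our main result (Theorem 4.2) is that, for large $n$ and $\ln^3n\le\min\{L,\ell\}\le2^{cm}$,
$$
K(\varepsilon,\delta)\ge c\min\Big\{\frac{\ell}{\sqrt{\ln\ell}},\ \sqrt{\ell L},\ \sqrt n\,L\Big\}.
$$
The bound applies to every method that follows a polygonal curve in the two-sided neighborhood $\mu/2\le x_is_i\le2\mu$. If in addition $\ell\ge\max\{n,L\ln L\}$, it is attained by the P–C algorithm up to a constant factor (Theorem 4.3). For the remaining $\ell\ge n$ it is attained up to a factor $O(\sqrt{\ln\ell})$ and the additive term $\log_2|\ln\varepsilon|$.

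There are two consequences, both for large $n$. First, if $\ln^3n\le L\le2^{cm}$, then $K_\varepsilon$ has the Gaussian tail $\exp(-\Theta(t^2/L))$ for $C(\sqrt{nL}+L\sqrt{\ln L})\le t\le c\sqrt nL$. This range ends at the worst-case order. Second, the expected gap after $k$ iterations is at least $\exp(-Ck\sqrt{\ln k})$ for $\ln^3n\le k\le2^{cm}$. In this range quadratic convergence fails in the mean, and the term $\log_2|\ln\varepsilon|$ of [9] is available only because the stopping time depends on the instance. Adaptive stopping plays a similar role in zero finding [14].

The probabilistic papers cited above prove upper bounds. The lower bounds known to us, such as those of Todd and Ye [18], Deza et al. [4], Mut and Terlaky [12] and Allamigeon et al. [1], concern specially constructed instances and do not estimate their probability. Our hard instance combines three known devices: the recursion of [1], repeated constraints as in [4], and a polygon approximating a conic as in [15,18]. Counting segments of polygonal curves follows [1,2]. The new points are that a neighborhood of this instance can be described with very little total precision, and that it occurs inside the optimal tableau of the random program with a probability whose exponent does not depend on $n$.

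For the upper bound we count iterations by an integral along the central path, as in [16]. The integrand is a residual of the kind used in [11], and we estimate the integral by the Cauchy–Schwarz argument of Nesterov and Nemirovski [13]. That deterministic step is an adaptation of these ideas and serves only as a tool.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is a vector of ones, and $X=\operatorname{diag}(x)$. The letters $c,C,n_0$ denote positive absolute constants whose values may change. We assume $0<\varepsilon\le1/3$ and $0<\delta\le1/2$.

## 2. The random LP model and the P–C algorithm

Let $A\in\mathbf R^{m\times n}$ have independent $N(0,1)$ entries. The primal and dual programs of [9,17] are
$$
\min\{\mathbf 1^\top x:\ x\in\mathbf 1+\ker A,\ x\ge0\},\qquad
\min\{\mathbf 1^\top s:\ s\in\mathbf 1+\operatorname{Range}A^\top,\ s\ge0\}.
$$
The subspace $\ker A$ is uniformly distributed, and the algorithm below treats $x$ and $s$ symmetrically. We therefore assume $1\le m\le n/2$.

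Let $\beta$ be a basis and $\nu$ its complement, and put $M=A_\beta^{-1}A_\nu$. The equality constraints become
$$
x_\beta=z_\beta-Mx_\nu,\qquad s_\nu=z_\nu+M^\top s_\beta, \tag{1}
$$
where $z_\beta=\mathbf 1+M\mathbf 1$ and $z_\nu=\mathbf 1-M^\top\mathbf 1$. For arbitrary $M$ and $z$, we write $\mathrm{LP}(M,z)$ for the primal-dual pair whose feasible points are the non-negative solutions of (1). Any solutions $x$ and $s$ of (1) satisfy
$$
x^\top s=z_\beta^\top s_\beta+z_\nu^\top x_\nu . \tag{2}
$$

With probability one the random program is non-degenerate, and exactly one basis, the optimal one, has $z>0$. For that basis $z=x^*+s^*$, where $(x^*,s^*)$ is the optimal pair. We set
$$
\xi=\min_i z_i,\qquad \Psi=\sum_{i=1}^n\ln(1/z_i).
$$

For a feasible pair let $\mu=x^\top s/n$. We use the neighborhoods
$$
\mathcal N_2(\alpha)=\{\|Xs-\mu\mathbf 1\|\le\alpha\mu\},\qquad
\mathcal N_\infty(\gamma)=\{\gamma\mu\le x_is_i\le\mu/\gamma\ \text{ for all } i\}.
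$$
Note that $\mathcal N_\infty(1/n)$ contains every wide neighborhood $\{Xs\ge\gamma\mu\mathbf 1\}$ with $\gamma\ge1/n$.

The P–C algorithm starts at $(x^0,s^0)=(\mathbf 1,\mathbf 1)$. At $(x,s)\in\mathcal N_2(1/4)$ it computes $\Delta x\in\ker A$ and $\Delta s\in\operatorname{Range}A^\top$ from $S\Delta x+X\Delta s=-Xs$. It takes the longest step $\theta\le1$ along this direction that stays in $\mathcal N_2(1/2)$, reaching $(\hat x,\hat s)$. One full Newton centering step then gives $(x^+,s^+)$. If the optimal pair is reached, the sequence stays there. We let $K_\varepsilon$ be the first $k$ with $(x^k)^\top s^k\le\varepsilon$.

**Lemma 2.1** ([10]; [9, (10), (15), (17) and Lemma 3.4]). *We have $(x^+,s^+)\in\mathcal N_2(1/4)$, $\mu^+=(1-\theta)\mu$, $\theta\ge c/\sqrt n$, and*
$$
\theta\ge\frac{2}{1+\sqrt{1+16\|\Delta X\,\Delta s\|/\mu}} . \tag{3}
$$
*If $M$ is the optimal tableau and $\tau=\xi^2/(8n^4(1+\|M\|))$, then $(x^+)^\top s^+\le(x^\top s)^2/\tau$ whenever $x^\top s\le\tau/4$.*

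At the fraction $t$ of a centering step, the vector $Xs-\mu^+\mathbf 1$ equals
$$
(1-t)(\hat X\hat s-\mu^+\mathbf 1)+t^2(X^+s^+-\mu^+\mathbf 1),
$$
whose norm is at most $\mu^+/2$. Hence $k$ iterations trace a polygonal curve with at most $2k$ segments in $\mathcal N_2(1/2)\subset\mathcal N_\infty(1/2)$.

## 3. Technical results

All results of this section are deterministic. We begin with the hard instance. Fix integers $1\le r\le w$ and real numbers $0<\gamma\le1/2$ and $\rho>0$. Put
$$
B_r=3000\gamma^{-3},\quad B_{k-1}=2B_k^2-1,\quad a_k=\sqrt{2B_k},\quad h=\frac4{\gamma\sqrt w},\quad q=\Big\lfloor\frac1{2h}\Big\rfloor .
$$
The dual program minimizes $\rho u_0$ over non-negative variables $u_0,v_0,\dots,u_r,v_r,y$, subject to the non-negativity of the slacks
$$
\rho-v_0, \tag{4}
$$
$$
u_{k-1}-\frac{u_k}{a_k},\qquad v_{k-1}-\frac{u_k}{a_k},\qquad \frac{u_{k-1}+v_{k-1}}{a_k}-v_k\qquad(1\le k\le r), \tag{5}
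$$
$$
\sigma_j=e^{jh}u_r+e^{-jh}v_r-2y\qquad(0\le j\le q), \tag{6}
$$
$$
u_r,\quad v_r,\quad y,\qquad\text{each repeated } w\text{ times}. \tag{7}
$$

Index the variables by a set $I$ and the slacks by a set $J$, and call them $s_I$ and $s_J$. We obtain a program $\mathrm{LP}(\bar M,\bar z)$ with basis $I$. The entries of $\bar M$ lie in $[-2,2]$, and $\bar z$ has two entries equal to $\rho$ and all others zero. Also $|I|=2r+3$ and $|I|+|J|\le14w$.

Each index $i$ is given a level $k(i)$. The variables $u_k,v_k$ have level $k$, the slack (4) has level $0$, the slacks (5) have level $k-1$, and all other indices have level $r$.

For $g$ in the interval $\mathcal W=[\rho^2/B_0,\rho^2B_0]$ define $U_0=g/\rho$, $V_0=\rho$, and
$$
U_k=a_k\min\{U_{k-1},V_{k-1}\},\qquad V_k=(U_{k-1}+V_{k-1})/a_k .
$$
The ratios $R_k=V_k/U_k$ satisfy
$$
R_0=\rho^2/g,\qquad R_k=\frac{1+\max\{R_{k-1},1/R_{k-1}\}}{2B_k}. \tag{8}
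$$
By induction, $1/B_k\le R_k\le B_k$ and $g\le U_kV_k\le2^kg$. Therefore
$$
\sqrt{g/B_k}\le U_k,V_k\le\sqrt{2^kgB_k}. \tag{9}
$$
By (8), $R_k=B_k$ when $R_{k-1}=B_{k-1}^{\pm1}$, and $R_k=1/B_k$ when $R_{k-1}=1$. Induction and the intermediate value theorem give $2^r+1$ decreasing values of $g$ in $\mathcal W$, including both endpoints, at which $R_r$ alternates between $B_r$ and $1/B_r$.

Call $(x,s,\mu)$ *admissible* if $(x,s)$ is feasible for $\mathrm{LP}(\bar M,\bar z)$, if $\gamma\mu\le x_is_i\le\mu/\gamma$ for all $i$, and if $g=w\mu\in\mathcal W$. Here $\mu$ need not be the mean of the products.

**Lemma 3.1.** *Let $Q=56\cdot2^r\sqrt w/\gamma$. Every admissible triple satisfies*
$$
s_i\le Q\sqrt{B_{k(i)}\mu}\quad(i\in I),\qquad x_j\le Q\sqrt{B_{k(j)}\mu}\quad(j\in J), \tag{10}
$$
$$
\gamma^3R_r/784\le v_r/u_r\le784\gamma^{-3}R_r . \tag{11}
$$
*Moreover, the program has a central pair for every $\mu>0$.*

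**Proof.** Let $D=14/\gamma$. By (2),
$$
\rho u_0+\bar z_J^\top x_J=x^\top s\le Dg .
$$
Constraints (4) and (5) then give $u_k\le DU_k$ and $v_k\le DV_k$, and $\sigma_0\ge0$ gives $2y\le u_r+v_r$. With (9), this proves the first part of (10).

Define a second dual point $s'$ by
$$
u_k'=t_kU_k,\qquad v_k'=t_kV_k,\qquad y'=\tfrac14\sqrt{U_rV_r},\qquad t_k=1-\frac{k+1}{2r+2}.
$$
Its slack (4) is $V_0/(2r+2)$. Its slacks (5) are at least $U_{k-1}$, $V_{k-1}$ and $V_k$, respectively, divided by $2r+2$. Since $t_r=1/2$, its slacks (6) are at least $\frac12\sqrt{U_rV_r}$. Thus
$$
s'_j\ge\frac{\sqrt{g/B_{k(j)}}}{2r+2}\qquad(j\in J).
$$
By (2) again,
$$
x^\top s'=\rho u_0'+\bar z_J^\top x_J\le2Dg. \tag{12}
$$
Keeping one term of $x^\top s'$ proves the second part of (10).

Keeping instead the $w$ copies of $u_r$ gives $w(\gamma\mu/u_r)(U_r/2)\le2Dg$, that is, $u_r\ge\gamma U_r/(4D)$. In the same way $v_r\ge\gamma V_r/(4D)$. Since $4D^2/\gamma=784\gamma^{-3}$, we obtain (11).

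Finally, $s'$ is strictly feasible and the level sets of $\rho u_0$ are bounded. Hence the dual barrier problem has a minimizer for every $\mu>0$. □

**Lemma 3.2.** *Consider a continuous curve of admissible triples along which $g$ goes from the upper to the lower endpoint of $\mathcal W$. If its $s$-component is polygonal, then it has at least $2^r(q+1)/6$ segments.*

**Proof.** Put $\phi=\frac12\ln(v_r/u_r)$, so that
$$
\sigma_j=2\sqrt{u_rv_r}\cosh(jh-\phi)-2y .
$$
The primal constraint belonging to the variable $y$ says that twice the sum of the multipliers of (6) is at least the sum of the multipliers of the $w$ copies of $y$. Admissibility therefore gives
$$
\sum_{j=0}^q\frac y{\sigma_j}\ge\frac{\gamma^2w}2=\frac8{h^2}. \tag{13}
$$

Suppose that $\phi=jh$. Then $\sigma_j>0$ implies $\sqrt{u_rv_r}>y$, so $\sigma_i>y(i-j)^2h^2$ for $i\ne j$. The terms of (13) with $i\neq j$ sum to less than $\pi^2/(3h^2)<4/h^2$. Consequently $s$ belongs to
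$$
\mathcal R_j=\{s:\ \sigma_j<h^2y,\ \ \sigma_i>h^2y\ \text{ for all }i\ne j\}.
$$
No line meets three of these disjoint regions. Otherwise, if $\mathcal R_j$ contained the middle point, the linear function $\sigma_j-h^2y$ would be negative there and positive at the two outer points.

Cut the curve at its first visits to the $2^r+1$ values of $g$ found above. By (11) and $3000/784>e$, the values of $\phi$ at these points are alternately negative and greater than $1/2$. Each of the $2^r$ resulting arcs therefore visits all of $\mathcal R_0,\dots,\mathcal R_q$, and has at least $(q+1)/2$ straight pieces.

The ratio $v_r/u_r$ is monotone along a segment. So no segment contains three consecutive cutting points, and each segment is cut into at most three pieces. The bound follows. □

The next lemma measures how accurately the data must be reproduced.

**Lemma 3.3.** *Let $\mathrm{LP}(\bar M,\bar z)$ and $\mathrm{LP}(M,z)$ be any two programs with the same index sets $\beta,\nu$, of total size $n$. Let $(x^c,s^c)$ be the central pair of the first program with parameter $\mu$. With $\eta=1/(50n^4)$, suppose that for all $i\in\beta$ and $j\in\nu$*
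$$
|M_{ij}-\bar M_{ij}|\,s_i^cx_j^c\le\eta\mu,\qquad |z_i-\bar z_i|\,s_i^c\le\eta\mu,\qquad|z_j-\bar z_j|\,x_j^c\le\eta\mu. \tag{14}
$$
*Let $(x,s)$ be feasible for the second program, with $x^\top s=n\mu$. Let $(\bar x,\bar s)$ solve the equations of the first program with $\bar x_\nu=x_\nu$ and $\bar s_\beta=s_\beta$. Then $|\bar x_i\bar s_i-x_is_i|\le\mu/(2n)$ for every index $i$.*

**Proof.** Let $(\tilde x,\tilde s)$ solve the equations of the second program with $\tilde x_\nu=x^c_\nu$ and $\tilde s_\beta=s^c_\beta$. By (14), each of its coordinates differs from that of $(x^c,s^c)$ by a relative amount at most $n\eta\le1/2$. So it is feasible, and (2) gives
$$
x^\top\tilde s+\tilde x^\top s=x^\top s+\tilde x^\top\tilde s\le\tfrac52n\mu .
$$
Hence $x\le5nx^c$ and $s\le5ns^c$. For $i\in\beta$, (1) and (14) now yield
$$
|\bar x_i-x_i|\,s_i\le n(5n)^2\eta\mu=\mu/(2n).
$$
The case $i\in\nu$ is symmetric. □

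We now return to the program of Section 2, with its optimal basis $\beta$, and bound the number of iterations from above.

**Lemma 3.4.** *On a non-degenerate instance, for every $T>0$ the P–C algorithm reaches $\mu\le e^{-T}$ in at most $1+C(T+\sqrt{\Psi T})$ iterations.*

**Proof.** For $x,s>0$ let $\lambda=1+\lambda_P+\lambda_D$, where
$$
\lambda_P=\max\Big\{\sum_{i\in\beta}\frac{d_i}{x_i}:\ d\in\ker A,\ \|X^{-1}d\|\le1\Big\}
$$
and $\lambda_D$ is defined in the same way from $\nu$, $s$ and $\operatorname{Range}A^\top$.

Call two pairs *close* if the logarithms of corresponding coordinates differ by at most 1, and the vector of these differences on $(x_\beta,s_\nu)$ has norm at most 1. For close pairs $(x,s)$ and $(x',s')$ and any $d\in\ker A$,
$$
\sum_{i\in\beta}\frac{d_i}{x_i'}\le(\lambda_P+2)\|X^{-1}d\|\le3(\lambda_P+2)\|X'^{-1}d\| .
$$
The same holds on the dual side, so $\lambda'\le13\lambda$.

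Let $(x,s)\in\mathcal N_2(1/4)$ and $\omega=Xs/\mu$. Let $(x^c,s^c)$ be the central pair with the same $\mu$, and let $\varphi(t)=t-1-\ln t$. Orthogonality gives $\sum_i(x_i/x_i^c+s_i/s_i^c)=2n$, whence
$$
\sum_i\big(\varphi(x_i/x_i^c)+\varphi(s_i/s_i^c)\big)=\sum_i\varphi(\omega_i)\le\|\omega-\mathbf 1\|^2\le\tfrac1{16}.
$$
Since $\varphi(t)\ge\frac13\min\{1,\ln^2t\}$, the two pairs are close.

Put $p=-X^{-1}\Delta x$, so that $\mathbf 1-p=-S^{-1}\Delta s$. The spaces $X^{-1}\ker A$ and $S^{-1}\operatorname{Range}A^\top$ are orthogonal complements for the inner product with weights $\omega_i$. Let $\Pi$ be the projection on the first, and let $\mathbf 1_\beta,\mathbf 1_\nu$ be indicator vectors. Then $p=\Pi\mathbf 1$ and
$$
b:=p-\mathbf 1_\nu=\Pi\mathbf 1_\beta-(\mathrm{Id}-\Pi)\mathbf 1_\nu. \tag{15}
$$
In the weighted norm, the two terms on the right are at most $\sqrt{4/3}\,(\lambda_P+\frac14)$ and $\sqrt{4/3}\,(\lambda_D+\frac14)$. Hence $\|b\|\le\frac43\lambda$. As $|p_i(1-p_i)|\le|b_i|+b_i^2$, we get $\|\Delta X\Delta s\|/\mu\le4\lambda^2$. By (3), $\theta\ge1/(5\lambda)$.

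Now parametrize the central path by $t=\ln(1/\mu)$, and write $\lambda(t)$, $p(t)$, $b(t)$ for the above quantities on it. There $\omega=\mathbf 1$, so (15) gives $\|b\|^2=\lambda_P^2+\lambda_D^2$. Also $(\ln x)'=-p$ and $(\ln s)'=p-\mathbf 1$. It follows that two central pairs are close if the integral of $\lambda$ between them is at most 1.

Suppose that an iteration moves from $t_k$ to $t_{k+1}$. Then $t_{k+1}-t_k\ge\theta\ge1/(65\lambda(t_k))$. Either $\int_{t_k}^{t_{k+1}}\lambda\,dt>1$, or $\lambda(t)\ge\lambda(t_k)/13$ throughout the interval. In both cases the integral is at least $1/845$.

Finally, $p^\top(\mathbf 1-p)=0$ can be written as $\sum_\beta b_i-\sum_\nu b_j=\|b\|^2$. Therefore
$$
\frac d{dt}\Big(\sum_{i\in\beta}\ln x_i+\sum_{j\in\nu}\ln s_j\Big)=-\|b\|^2,\qquad\text{so}\qquad\int_0^\infty\|b\|^2dt=\Psi .
$$
The Cauchy–Schwarz inequality gives $\int_0^T\lambda\,dt\le T+\sqrt{2\Psi T}$, which completes the proof. □

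## 4. The number of iterations at a given confidence level

We first show that the hard instance appears in the random program with substantial probability. The facts needed about the optimal tableau are proved in the Appendix.

**Proposition 4.1.** *There are absolute constants $n_0,C_1$ with the following property. Let $n\ge n_0$ and $1/n\le\gamma\le1/2$. Let $r,w$ be integers with $1\le r\le w\le n/224$ and $2r+3\le m/8$, and suppose that*
$$
T:=2^r\ln(48000\gamma^{-3})\ge\ln^2n .
$$
*Then, with probability at least $e^{-C_1wT}$, every polygonal curve in $\mathcal N_\infty(\gamma)$ from $(\mathbf 1,\mathbf 1)$ to a pair with $\mu\le e^{-6T}$ has at least $2^r\max\{1,\gamma\sqrt w\}/96$ segments.*

**Proof.** Take the instance of Section 3 with parameters $r$, $w$, $\gamma/2$ and $\rho=e^{-2T}$. Since $2B_{k-1}\le(2B_k)^2$, we have
$$
\ln B_k\le2^{-k}T. \tag{16}
$$
Because $T\ge\ln^2n$, every fixed power of $nT$ is at most $e^{T/4}$ when $n_0$ is large. In particular, the weights $\chi_i=Q\sqrt{B_{k(i)}}$ are at most $e^T$, and $w\mu\in\mathcal W$ implies $e^{-6T}\le\mu\le e^{-3T}$.

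By symmetry we may condition on the optimal basis being a fixed set $\beta$. Identify $I$ and $J$ with subsets of $\beta$ and $\nu$, and put $G=I\cup J$. With $C_0$ as in Proposition A.4, let $\mathcal E$ be the event that
$$
\begin{aligned}
&0<z_i-\bar z_i\le e^{-5T}\quad(i\in G), &&|M_{ij}-\bar M_{ij}|\le\frac{\eta}{\chi_i\chi_j}\quad(i\in I,\ j\in J),\\
&z_i\ge n^{-2}\quad(i\notin G), &&\|M\|\le n^{C_0}.
\end{aligned}
$$
Proposition A.4 applies, since $|J|\le14w\le(n-m)/8$. It gives
$$
-\ln\mathbb P(\mathcal E)\le C|I||J|\ln(nT)+5T|G|+\frac{|J|}2\sum_{i\in I}\ln B_{k(i)}+\frac{|I|}2\sum_{j\in J}\ln B_{k(j)} .
$$
By (16), the two sums are at most $5T$ and $7T+14w2^{-r}T$. Also $|I|\le5r$, $r\le w$, and $r\ln(nT)\le CT$. Hence $\mathbb P(\mathcal E)\ge e^{-C_1wT}$.

Assume that $\mathcal E$ occurs. Extend $\bar M$ by zeros, and extend $\bar z$ by $\bar z_i=z_i$ for $i\notin G$. Let $w\mu\in\mathcal W$. On $G$, the central pair of the extended program is that of the hard instance. By (10),
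$$
s_i^c\le\chi_i\sqrt\mu\quad(i\in I),\qquad x_j^c\le\chi_j\sqrt\mu\quad(j\in J).
$$
For $i\in\beta\setminus I$ we have $s_i^c=\mu/z_i\le n^2e^{-3T/2}\sqrt\mu$, and likewise for $x^c_j$ with $j\in\nu\setminus J$.

We can now check (14). On $I\times J$ its first inequality holds by the definition of $\mathcal E$. For all other entries the left side is at most $n^{C_0+2}e^{-T/2}\mu\le\eta\mu$. In the other two inequalities the left sides are at most $e^{-4T}\sqrt\mu\le e^{-T}\mu\le\eta\mu$.

A curve as in the statement contains a subcurve along which $w\mu$ stays in $\mathcal W$ and goes from its upper to its lower endpoint. Apply to this subcurve the affine map $(x,s)\mapsto(\bar x,\bar s)$ of Lemma 3.3, and keep the coordinates in $G$. Since $\gamma\ge1/n$, the new products lie in $[\gamma\mu/2,2\mu/\gamma]$. One factor of each product is unchanged, so both factors are positive.

We have obtained a polygonal curve of admissible triples for the parameter $\gamma/2$. Lemma 3.2 applies, and $q+1\ge\max\{1,\gamma\sqrt w\}/16$. □

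Choosing the parameters gives our main result.

**Theorem 4.2.** *If $n\ge n_0$ and $\ln^3n\le\min\{L,\ell\}\le2^{cm}$, then*
$$
K(\varepsilon,\delta)\ge c\min\Big\{\frac\ell{\sqrt{\ln\ell}},\ \sqrt{\ell L},\ \sqrt n\,L\Big\}.
$$
*More generally, with probability greater than $\delta$, every polygonal curve in $\mathcal N_\infty(1/2)$ from $(\mathbf 1,\mathbf 1)$ to a pair with gap at most $\varepsilon$ has at least this many segments.*

**Proof.** Take $\gamma=1/2$ and
$$
T_0=\min\Big\{\frac L6,\ \frac{\ell}{2C_1\log_2\ell}\Big\}.
$$
Choose $r$ so that $T_0/2<T\le T_0$, and let
$$
w=\Big\lfloor\min\Big\{\frac{\ell}{2C_1T},\ \frac n{224}\Big\}\Big\rfloor .
$$
For large $n$ we have $T\ge\ln^2n$ and $r\ge1$. Also $r\le\log_2T\le\min\{cm,\log_2\ell\}$. If $c\le1/112$, this gives $r\le w$ and $2r+3\le m/8$. So Proposition 4.1 applies, and its event has probability at least $e^{-\ell/2}>ne^{-\ell}=\delta$.

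A gap of at most $\varepsilon$ means $\mu\le e^{-L}\le e^{-6T}$. On the event, the number of segments is therefore at least
$$
c\sqrt w\,T\ge c\min\{\sqrt{\ell T},\sqrt n\,T\}.
$$
If $T_0=L/6$, this proves the claim. Otherwise $T$ is of order $\ell/\ln\ell$. Then $T\le2^n$ forces $\ln\ell\le Cn$, and both terms of the minimum are at least $c\ell/\sqrt{\ln\ell}$.

Since an iteration of the P–C algorithm contributes two segments, the bound on $K(\varepsilon,\delta)$ follows. □

**Theorem 4.3.** *For all $1\le m\le n/2$,*
$$
K(\varepsilon,\delta)\le C\min\Big\{\sqrt{(n+\ell)\min\{L,\ell\}},\ \sqrt n\,L\Big\}+\log_2|\ln\varepsilon| .
$$
*In particular, if $\ell\ge n$, then $K(\varepsilon,\delta)\le C\min\{\ell,\sqrt{\ell L},\sqrt nL\}+\log_2|\ln\varepsilon|$.*

**Proof.** The bound $C\sqrt nL$ follows from $\theta\ge c/\sqrt n$. By Proposition A.3, with probability at least $1-\delta$ we have both $\Psi\le C(n+\ell)$ and $\ln(4n/\tau)\le C\ell$.

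Apply Lemma 3.4 with $T=\min\{L,\ln(4n/\tau)\}$. After at most $C\sqrt{(n+\ell)\min\{L,\ell\}}$ iterations, the gap is at most $\varepsilon$ or at most $\tau/4$. In the second case, Lemma 2.1 and $\tau\le1$ show that the gap is at most $4^{-2^j}$ after $j$ further iterations. It suffices to take $j=\lceil\log_2|\ln\varepsilon|\rceil$. □

If $\ell\ge L\ln L$, then $\ell/\sqrt{\ln\ell}\ge\sqrt{\ell L/2}$. So under the hypotheses of Theorem 4.2,
$$
K(\varepsilon,\delta)=\Theta\big(\min\{\sqrt{\ell L},\sqrt nL\}\big)\qquad\text{whenever }\ \ell\ge\max\{n,L\ln L\}.
$$

**Corollary 4.4.** *Let $n\ge n_0$ and $\ln^3n\le L\le2^{cm}$. For $C(\sqrt{nL}+L\sqrt{\ln L})\le t\le c\sqrt nL$,*
$$
\exp(-Ct^2/L)\le\mathbb P(K_\varepsilon>t)\le\exp(-ct^2/L).
$$

**Proof.** Take $\ell=C't^2/L\ge L\ln L$ with a large constant $C'$. Theorem 4.2 gives $K(\varepsilon,\delta)>t$, so the probability exceeds $\delta\ge e^{-\ell}$.

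Next take $\ell=c't^2/L\ge n$ with a small constant $c'$. Theorem 4.3 gives $K(\varepsilon,\delta)\le t$, so the probability is at most $ne^{-\ell}\le e^{-\ell/2}$. □

**Corollary 4.5.** *Let $n\ge n_0$.*

(i) *For $\ln^3n\le k\le2^{cm}$, the P–C iterates satisfy $\mathbb E[(x^k)^\top s^k]\ge\exp(-Ck\sqrt{\ln k})$.*

(ii) *For $k\ge Cn$, they satisfy $\mathbb E[(x^k)^\top s^k]\le\exp(-ck)$.*

(iii) *For $\ln^3n\le k\le2^{cm}$, any method that follows a polygonal curve in $\mathcal N_\infty(1/n)$ from $(\mathbf 1,\mathbf 1)$ has expected gap at least $\exp(-Ck\ln k\ln n)$ after $k$ segments.*

**Proof.** For (i), use Theorem 4.2 with $L=\ell=C'k\sqrt{\ln k}$, after halving $c$ so that its hypotheses hold. The gap after $k$ iterations exceeds $\varepsilon$ with probability greater than $\delta$, so its mean is at least $e^{-2\ell}$.

For (ii), use Theorem 4.3 with $L=\ell=c'k\ge n$. The gap never exceeds $n$, so its mean is at most $\varepsilon+n\delta\le2n^2e^{-\ell}$.

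For (iii), use Proposition 4.1 with $\gamma=1/n$, $w=r$ and $96k<2^r\le192k$. Then $T=O(k\ln n)$, and the gap after $k$ segments exceeds $e^{-6T}$ with probability at least $e^{-C_1rT}$. □

We remark that integrating Theorem 4.3 over $\delta$ gives $\mathbb E[K_\varepsilon]\le O(\sqrt{n\ln n})+\log_2|\ln\varepsilon|$. We do not claim that the first term is sharp. In contrast, if $n$ is large and $\ln^4n\le|\ln\varepsilon|\le2^{cm}$, Corollary 4.5 shows that a number of iterations fixed in advance must be $\Omega(|\ln\varepsilon|/\sqrt{\ln|\ln\varepsilon|})$ for the mean gap to reach $\varepsilon$.

Three questions remain open. The two theorems differ by a factor of up to $O(\sqrt{\ln\ell})$ when $n\le\ell<L\ln L$. They need not match when $\ell<n$. Finally, we have not determined the behavior for $\min\{L,\ell\}>2^{cm}$.

## Appendix

Let $\mathcal T(p,q,f)$, $f\ge1$, denote the matrix $t$-distribution [5] on $p\times q$ matrices. Its density is proportional to
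$$
\det(\mathrm{Id}+ZZ^\top)^{-(p+q+f-1)/2}.
$$
It is invariant under left and right orthogonal transformations, and transposition exchanges $p$ and $q$.

For a fixed basis $\beta$, condition on $A_\beta$ and then substitute $A_\beta(\mathrm{Id}+MM^\top)^{1/2}$ for it in the resulting Gaussian integral. This shows that $M\sim\mathcal T(m,n-m,1)$. The law $\mathbb P^*$ of the optimal tableau is this law conditioned on $z>0$, an event of probability $1/\binom nm$.

**Lemma A.1.** *Let $Z\sim\mathcal T(p,q,f)$ with $p,q\le n$, and let $Z_0$ be its upper left $p_0\times q_0$ block.*

(i) *$Z_0\sim\mathcal T(p_0,q_0,f)$, and $\mathbb P(\|Z\|>t)\le n^3/t$.*

(ii) *If $f=3$, the density of $Z_0$ at $W$ is at least $[\pi(1+\|W\|^2)^2]^{-p_0q_0}$.*

(iii) *There is an event of probability at least $1/2$, independent of $Z_0$, on which $1+\|Z\|\le n^C(1+\|Z_0\|)$.*

**Proof.** Split $Z=[Z_1\ Z_2]$, where $Z_1$ has $q_0$ columns, and write $Z_2=(\mathrm{Id}+Z_1Z_1^\top)^{1/2}Y$. Then
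$$
\mathrm{Id}+ZZ^\top=(\mathrm{Id}+Z_1Z_1^\top)^{1/2}(\mathrm{Id}+YY^\top)(\mathrm{Id}+Z_1Z_1^\top)^{1/2}.
$$
The change of variables shows that $Z_1\sim\mathcal T(p,q_0,f)$ and $Y\sim\mathcal T(p,q-q_0,f+q_0)$ are independent, and that the normalizing integrals multiply. Splitting $Z_1^\top$ in the same way gives the law of $Z_0$ and a matrix $Y'$. The matrices $Z_0,Y,Y'$ are independent, and
$$
1+\|Z\|^2\le(1+\|Z_0\|^2)(1+\|Y\|^2)(1+\|Y'\|^2).
$$

Each entry of $Z$ has the law $\mathcal T(1,1,f)$, so its modulus exceeds $t$ with probability at most $1/t$. A union bound proves (i). For (iii), take the event $\|Y\|,\|Y'\|\le4n^3$.

Repeated splitting expresses the normalizing integral of $Z_0$ as a product of $p_0q_0$ scalar integrals, each at most $\pi$. Since $\min\{p_0,q_0\}(p_0+q_0+2)/2\le2p_0q_0$, this gives (ii). □

In particular, for a fixed basis, $M\mathbf 1/\sqrt{n-m}$ and $M^\top\mathbf 1/\sqrt m$ are multivariate Cauchy vectors. Each is distributed as a standard Gaussian vector divided by an independent standard Gaussian scalar.

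Define the following functions of $z$:
$$
\alpha=\frac{\mathbf 1^\top z_\beta-m}{\sqrt{m(n-m)}},\qquad d_1^2=n-m+\|z_\beta-\mathbf 1\|^2,\qquad d_2^2=m+\|z_\nu-\mathbf 1\|^2 .
$$

**Lemma A.2.** *Under $\mathbb P^*$, the vector $z$ has on the simplex $\{z>0,\ \mathbf 1^\top z=n\}$ the density*
$$
F(z)=\mathrm{const}\cdot(1+\alpha^2)\,d_1^{-(m+1)}d_2^{-(n-m+1)}. \tag{17}
$$
*Moreover $M=M^0+H_1ZH_2^\top$, where $Z\sim\mathcal T(m-1,n-m-1,3)$ is independent of $z$. The matrices $M^0,H_1,H_2$ are functions of $z$ with norms at most $n^C$, and*
$$
H_1H_1^\top\succeq\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{m},\qquad H_2H_2^\top\succeq\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{n-m}.
$$

**Proof.** In orthonormal bases whose first vectors are positive multiples of $\mathbf 1$, write
$$
M=\begin{pmatrix}\alpha&b^\top\\ a&W\end{pmatrix}.
$$
The triple $(\alpha,a,b)$ is an affine coordinate system for $z$ on the hyperplane $\mathbf 1^\top z=n$. Put
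$$
\Sigma_1=\mathrm{Id}+\frac{aa^\top}{1+\alpha^2},\qquad\Sigma_2=\mathrm{Id}+\frac{bb^\top}{1+\alpha^2},
$$
and define $Z$ by
$$
W=\frac{\alpha ab^\top}{1+\alpha^2}+\Sigma_1^{1/2}Z\Sigma_2^{1/2}.
$$
In the matrix $\left(\begin{smallmatrix}\mathrm{Id}&-M\\ M^\top&\mathrm{Id}\end{smallmatrix}\right)$, take the Schur complement of the block $\left(\begin{smallmatrix}1&-\alpha\\ \alpha&1\end{smallmatrix}\right)$. This gives
$$
\det(\mathrm{Id}+MM^\top)=(1+\alpha^2)\det\Sigma_1\,\det\Sigma_2\,\det(\mathrm{Id}+ZZ^\top).
$$
The Jacobian of $Z\mapsto W$ is $(\det\Sigma_1)^{(n-m-1)/2}(\det\Sigma_2)^{(m-1)/2}$. Also
$$
(1+\alpha^2)\det\Sigma_1=\frac{d_1^2}{n-m},\qquad(1+\alpha^2)\det\Sigma_2=\frac{d_2^2}m .
$$
So the joint density factors into (17) and the density of $Z$. The conditioning on $z>0$ affects only the first factor.

Let $H_i$ be $\Sigma_i^{1/2}$ followed by the isometric embedding onto $\mathbf 1^\perp$. The stated bounds hold because $\Sigma_i\succeq\mathrm{Id}$ and $|\alpha|,\|a\|,\|b\|\le2n$ on the simplex. □

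**Proposition A.3.** *For the optimal tableau and $0<t<1$,*
$$
\mathbb P(\xi<t)\le(n+1)t,\qquad\mathbb P(\|M\|>n^C/t)\le t,\qquad\mathbb E[e^{\Psi/4}]\le e^{Cn}.
$$

**Proof.** The map $z\mapsto(1-t)z+t\mathbf 1$ sends the simplex onto $\{\xi>t\}$ and has Jacobian $(1-t)^{n-1}$. It does not increase $d_1$ or $d_2$, and it multiplies $1+\alpha^2$ by at least $(1-t)^2$. Hence $\mathbb P(\xi>t)\ge(1-t)^{n+1}$, which gives the first bound. The second follows from Lemmas A.1(i) and A.2.

For the third, sum over the bases and apply the Cauchy–Schwarz inequality. With expectations on the right taken for a fixed basis,
$$
\mathbb E[e^{\Psi/4}]\le2^n\Big(\mathbb E\prod_{i\in\beta}|z_i|^{-1/2}\Big)^{1/2}\Big(\mathbb E\prod_{j\in\nu}|z_j|^{-1/2}\Big)^{1/2}.
$$
Conditionally on the Gaussian denominator of the Cauchy vector, the $z_i$ in either product are independent normal variables with mean 1. Whatever their variance, their density on $[-1/2,1/2]$ is at most 1. So each factor has conditional mean at most $C$. □

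**Proposition A.4.** *There are absolute constants $n_0,C_0,C$ with the following property. Let $n\ge n_0$. Let $I\subset\beta$ and $J\subset\nu$ be non-empty, with $|I|\le m/8$ and $|J|\le(n-m)/8$, and put $G=I\cup J$. For Borel sets $\mathcal Z\subset(0,n^{-2}]^G$ and $\mathcal M\subset[-3,3]^{I\times J}$,*
$$
\mathbb P^*\big(z_G\in\mathcal Z,\ M_{IJ}\in\mathcal M,\ \min_{i\notin G}z_i\ge n^{-2},\ \|M\|\le n^{C_0}\big)\ge n^{-C|I||J|}\operatorname{vol}(\mathcal Z)\operatorname{vol}(\mathcal M).
$$

**Proof.** Let $\mathcal A$ be the set of $z$ such that $\xi\ge n^{-2}$ and
$$
d_1^2\ge\frac m{4\ln n},\qquad d_2^2\ge\frac{n-m}{4\ln n},
$$
$$
\mathbf 1^\top z_I\le\frac{4|I|}m\mathbf 1^\top z_\beta,\qquad\mathbf 1^\top z_J\le\frac{4|J|}{n-m}\mathbf 1^\top z_\nu .
$$
The condition on $\xi$ fails with probability at most $(n+1)/n^2$. The condition on $d_1$ always holds, since $d_1^2\ge n-m\ge m$.

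For a fixed basis, $m/d_2^2$ has the law $\mathrm{Beta}(1/2,(n-m)/2)$. This is dominated by $\mathrm{Beta}(1,(n-m)/2)$, so $m/d_2^2$ exceeds $t$ with probability at most $e^{-t(n-m)/2}$. Thus the condition on $d_2$ fails under $\mathbb P^*$ with probability at most $\binom nm n^{-2m}\le1/n$.

Each of the last two conditions fails with probability at most $1/4$, by exchangeability and Markov's inequality. Therefore $\mathbb P^*(\mathcal A)\ge1/4$ for large $n$.

We take $F$ to be the density with respect to $n-1$ coordinates, omitting one outside $G$. By Fubini's theorem there is $\zeta\in[n^{-2},n]^G$ such that the integral of $F$ over the slice $\mathcal A\cap\{z_G=\zeta\}$ is at least $n^{-|G|}/4$.

Fix $\zeta'\in\mathcal Z$, so that $\zeta'\le\zeta$. Translate the slice by replacing $\zeta$ with $\zeta'$. Spread the mass removed from $I$ evenly over $\beta\setminus I$, and that removed from $J$ evenly over $\nu\setminus J$. This leaves $\alpha$ unchanged and keeps $z_i\ge n^{-2}$ outside $G$.

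The replacement on $I$ increases $d_1^2$ by at most $|I|$. The vector added on $\beta\setminus I$ has norm at most
$$
\frac{\mathbf 1^\top z_I}{\sqrt{m-|I|}}\le\frac{8|I|}{m}\cdot\frac{\mathbf 1^\top z_\beta}{\sqrt m}\le\frac{8|I|}m(\sqrt m+d_1).
$$
Hence $d_1$ grows by a factor of at most $1+C|I|\ln n/m$. In the same way, $d_2$ grows by a factor of at most $1+C|J|\ln n/(n-m)$. By (17), $F$ decreases by a factor of at most $n^{C|G|}$. Integrating over $\zeta'$, we obtain
$$
\mathbb P^*\big(z_G\in\mathcal Z,\ \min_{i\notin G}z_i\ge n^{-2}\big)\ge n^{-C|G|}\operatorname{vol}(\mathcal Z). \tag{18}
$$

Now condition on $z$. By Lemma A.2, the submatrices formed by the rows $I$ of $H_1$ and the rows $J$ of $H_2$ have all singular values in $[\sqrt{7/8},n^C]$. After orthogonal transformations of $Z$, which preserve its conditional law, we may write
$$
M_{IJ}=M^0_{IJ}+\tilde H_1Z_0\tilde H_2^\top .
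$$
Here $Z_0$ is the upper left $|I|\times|J|$ block of $Z$, and $\tilde H_1,\tilde H_2$ are square matrices with those singular values.

The set of $Z_0$ that is mapped into $\mathcal M$ has volume at least $n^{-C|I||J|}\operatorname{vol}(\mathcal M)$ and consists of matrices of norm at most $n^C$. By Lemma A.1(ii) and (iii), the conditional probability that $M_{IJ}\in\mathcal M$ and $\|M\|\le n^{C_0}$ is at least $n^{-C|I||J|}\operatorname{vol}(\mathcal M)$. Multiplying by (18) and using $|G|\le2|I||J|$ completes the proof. □

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[3] K.M. Anstreicher, J. Ji, F.A. Potra, Y. Ye, Probabilistic analysis of an infeasible-interior-point algorithm for linear programming, Math. Oper. Res. 24 (1999) 176–192.

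[4] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Programming 113 (2008) 1–14.

[5] J.M. Dickey, Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution, Ann. Math. Statist. 38 (1967) 511–518.

[6] J. Dunagan, D.A. Spielman, S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, Math. Programming 126 (2011) 315–350.

[7] S. Huang, Average number of iterations of interior-point algorithms for linear programming, Sci. China (A) 43 (2000) 829–835.

[8] P. Huhn, K.H. Borgwardt, Interior-point methods: worst case and average case analysis of a phase-I algorithm and a termination procedure, J. Complexity 18 (2002) 833–910.

[9] J. Ji, F.A. Potra, On the probabilistic complexity of finding an approximate solution for linear programming, J. Complexity 24 (2008) 214–227.

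[10] S. Mizuno, M.J. Todd, Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993) 964–981.

[11] R.D.C. Monteiro, T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm, SIAM J. Optim. 15 (2004) 319–347.

[12] M. Mut, T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, Technical report, Lehigh University, 2014.

[13] Yu. Nesterov, A. Nemirovski, Primal central paths and Riemannian distances for convex sets, Found. Comput. Math. 8 (2008) 533–560.

[14] E. Novak, K. Ritter, H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, Math. Comp. 64 (1995) 1517–1539.

[15] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, Math. Programming 62 (1993) 153–197.

[16] G. Sonnevend, J. Stoer, G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, Math. Programming 52 (1991) 527–553.

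[17] M.J. Todd, Probabilistic models for linear programming, Math. Oper. Res. 16 (1991) 671–693.

[18] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996) 233–252.

[19] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, Information-Based Complexity, Academic Press, New York, 1988.

[20] Y. Ye, Toward probabilistic analysis of interior-point algorithms for linear programming, Math. Oper. Res. 19 (1994) 38–52.
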